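# Nearly Optimal Acquisition Protocols For Susceptibility Artifact Correction Of EPI-MRI Without Invertibility Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, how many Echo Planar Imaging (EPI) acquisitions are needed to correct susceptibility artifacts when the distortion is not invertible. We consider nonnegative images on the unit cube and assume that overlapping signals add. The unknown field inhomogeneity, measured as displacement at the fastest available readout, is bounded by one and has a $K$-Lipschitz gradient, $K\ge1$. First, we construct a protocol of $O(\sqrt K)$ acquisitions, depending only on $K$, that determines every such image and also the field wherever the image is positive. The solution is the only feasible point of a linear program over measures. Second, we show that no protocol with fewer than $c\sqrt K/\log(2K)$ acquisitions does so, even if the field is known. Among protocols whose phase-encoding directions lie within $60^\circ$ of a common axis, the optimal order is exactly $\sqrt K$. For infinitely differentiable fields we also prove Hölder stability, with a constant that depends on the field and the protocol.

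**Key words.** Echo Planar Imaging, signal pile-up, identifiability, convex relaxation, tomography, ridge functions.

**AMS subject classifications.** 92C55, 44A12, 65K10, 94A08.

## 1. Introduction

Echo Planar Imaging (EPI) is the standard readout in diffusion and functional Magnetic Resonance Imaging (MRI). Its speed comes with a low bandwidth in the phase-encoding direction, along which an inhomogeneity of the magnetic field displaces the signal. Where the field varies steeply, different pieces of tissue are recorded at the same position. This effect, known as *signal pile-up*, becomes more severe at high field strengths and near metal implants [8].

The model of Chang and Fitzpatrick [3] describes the distortion as a mass-preserving change of variables. If it is invertible, two images with opposite phase encoding determine both the object and the field. This is the basis of the *reversed gradient* methods; see, e.g., [1, 18] and the recent schemes using optimal transport [5, 11]. Macdonald and Ruthotto [14] developed fast solvers for the associated non-convex variational problem, in which invertibility appears as a constraint on the field.

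Invertibility is an assumption about the measurement, and the readout speed that would guarantee it is limited by hardware. Reversed gradient methods have difficulty with severe pile-up [8, Sec. 5.2.2]. A natural remedy is to acquire more data, as in point spread function mapping [20] or four-way phase encoding [10]. It is also known that distorted images are projections of an object with an additional frequency coordinate [12]. Ghosh, Wetzstein, Pilanci, and Fridovich-Keil [7] used this lifting to correct rotated acquisitions numerically without a field map. We are not aware of an earlier result on how many acquisitions are necessary and sufficient once invertibility is lost.

The closest mathematical results concern measures determined by finitely many projections. Rényi [17] and Heppes [9] showed that $k+1$ suitable projections determine a measure with $k$ atoms. For a voxel model, this count grows with the resolution. Low-rank measures in the plane are treated in [19], and the dual theory of sums of ridge functions in [2, 16]. The measures arising in EPI live on an unknown hypersurface from an infinite-dimensional class, and every available projection may fold this hypersurface many times.

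In this paper, we answer the question for bounded fields with a $K$-Lipschitz gradient, assuming that the signal is nonnegative and adds under pile-up. A fixed protocol of $O(\sqrt K)$ acquisitions suffices, whatever the resolution or regularity of the image. This order is optimal up to a logarithm. Since the lower bound holds for known fields, not knowing the field costs at most this logarithm in the worst case. Moreover, the lifted problem is convex and recovers the solution exactly, with no regularizer and no constraint on the Jacobian.

The proof shows that every compact subset of the graph of the field has a point that three acquisitions can resolve. Removing such points is in the spirit of [9, 17] and of peeling algorithms in discrete tomography [15]. The local step uses the extremal property of monotone couplings [4]. The main new ingredient is a counting argument. With $O(m)$ acquisitions we obtain $m^2$ places to look for a resolvable point, and the bound on the second derivatives allows only $O(K)$ of them to fail.

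Section 2 sets up the model and states the main result. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats noise and discretization, and Section 6 discusses limitations.

## 2. Mathematical Formulation

In this section, we extend the distortion model to non-invertible transformations, lift it to a linear problem, and state the main theorem.

We begin with the forward problem. Let $\Omega=[0,1]^3$. An *image* is a nonnegative function $\mathcal I\in L^1(\Omega)$, and the field inhomogeneity is a function $b:\mathbb R^3\to\mathbb R$. An *acquisition* is a vector $v\in\mathbb R^3$ that points in the phase-encoding direction and whose length is proportional to the effective echo spacing. We normalize the fastest readout to $|v|=1$. Accordingly, a *protocol* is a finite nonempty set $V$ of vectors with $|v|\ge1$.

Signal from $x$ is recorded at $x+b(x)v$, and we assume that coinciding contributions add, as in an ideal spin-echo experiment. The datum $\mathcal I_v$ is thus the measure given by

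$$\int\varphi\,d\mathcal I_v=\int_\Omega\varphi(x+b(x)v)\,\mathcal I(x)\,dx,\qquad \varphi\in C(\mathbb R^3).\tag{1}$$

If $1+v^\top\nabla b>0$, then (1) reduces to the model $\mathcal I(x)=\mathcal I_v(x+b(x)v)(1+v^\top\nabla b(x))$ of [3]. For the pair $\pm v$, this leads to the constraint

$$|v^\top\nabla b|\le1\tag{2}$$

imposed in [14, 18]. We drop (2) and consider, for $K\ge1$, the class

$$\mathcal B_K=\{b\in C^1(\mathbb R^3):\ |b|\le1,\ \ |\nabla b(x)-\nabla b(x')|\le K|x-x'|\text{ for all }x,x'\}.$$

As in [14], the displacement is bounded in terms of the size of the domain. A central difference with step $K^{-1/2}$ gives

$$|\nabla b|\le2\sqrt K\qquad\text{for } b\in\mathcal B_K.\tag{3}$$

The field $\sin(\sqrt Kx_1)$ shows that (2) can be violated by a factor of this order.

To formulate the inverse problem, we write points of $\mathbb R^4$ as $(x,z)$ and set

$$X=\Omega\times[-1,1],\qquad \Gamma=\{(x,b(x)):x\in\Omega\},\qquad \pi_v(x,z)=x+zv.$$

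The *lift* $\mu$ of $\mathcal I$ is the push-forward of $\mathcal I\,dx$ under $x\mapsto(x,b(x))$. It encodes $\mathcal I$, and it encodes $b$ almost everywhere on $\{\mathcal I>0\}$. Since (1) reads $\mathcal I_v=(\pi_v)_\#\mu$, the lift solves the linear feasibility problem

$$\text{find a finite measure }\nu\ge0\text{ on }X\text{ with }(\pi_v)_\#\nu=\mathcal I_v\text{ for all }v\in V.\tag{4}$$

The unknown $\nu$ is not required to live on a graph. If (4) has only one solution, then no other lift explains the data, even with a field that is merely measurable and bounded by one.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for every $K\ge1$.*

1. *There is a protocol $V$ with $|V|\le C\sqrt K$ such that, for every $b\in\mathcal B_K$ and every image, the lift $\mu$ is the only solution of (4). Its vectors have length at most $3$, lie in the plane $v_3=0$, and are within $60^\circ$ of the first coordinate axis.*
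2. *For every protocol with $|V|\le c\sqrt K/\log(2K)$, there are a field $b\in\mathcal B_K\cap C^\infty$ and two different continuous images that produce the same data under this same field. If all vectors of $V$ are within $60^\circ$ of a common axis, with either polarity, this holds whenever $|V|\le c\sqrt K$.*

## 3. Exact Recovery

In this section, we prove the first part of Theorem 1. We also analyze a simpler protocol of size $O(K)$, which has a small constant and needs no special choice of angles.

**Theorem 2.** *Let $K\ge 1$ and let $V$ be one of the following protocols.*

* ***Rotated protocol.*** *For $M>4K$ pairwise non-parallel unit vectors $u_1,\dots,u_M$ in the plane $v_3=0$,*
$$V=\{\pm u_j,\ \pm2u_j:\ 1\le j\le M\}.$$
* ***Tilted protocol.*** *For $m=\lceil3\cdot10^6\sqrt K\rceil$, any $0<\varepsilon\le(48m\sqrt K)^{-1}$, and $t_k=1+k/12$,*
$$V=\{(t_k,\varepsilon l,0):\ k,l\in\mathbb Z,\ 1\le k\le12,\ |l|\le24m\}.$$

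*Then, for every $b\in\mathcal B_K$ and every image, $\mu$ is the only solution of (4).*

The proof consists of four lemmas. Subsection 3.1 reduces uniqueness to a geometric property of $\Gamma$, and Subsection 3.2 verifies this property. By "the graph of $b$" we mean the graph over all of $\mathbb R^3$.

### 3.1. Corners And Uniqueness

**Definition 3.** Let $S\subset\Gamma$ be compact. A point $p\in S$ is a *corner* of $S$ if there are $v,v',v''\in V$ and affine coordinates $(y,y',s)\in\mathbb R\times\mathbb R\times\mathbb R^2$ on $\mathbb R^4$, with origin $p$, such that:

* **(C1)** The maps $\pi_v,\pi_{v'},\pi_{v''}$ have the same fibers as $(y,s)$, $(y',s)$, $(y+y',s)$, respectively.
* **(C2)** Near $p$, the graph of $b$ is $\{y'=T(y,s)\}$, where $T$ is $C^1$ and $\partial_yT>0$.
* **(C3)** The only point of $S$ with $s=0$ and $\max\{y,y'\}\ge0$ is $p$.

We say that $\Gamma$ *can be peeled* if each of its nonempty compact subsets has a corner.

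The following construction at a corner is used here and in Section 5. By cutting off the difference between $T$ and its linearization, we extend $T$ from a small neighborhood of the origin to $\mathbb R\times\mathbb R^2$, with $\partial_yT$ between two positive constants. If $b$ is $C^\infty$, so is the extension. Define $Y=Y(y',s)$ by $T(Y,s)=y'$. Then $(y,Y,s)$ are global coordinates, and the surface $\Gamma'=\{y=Y\}$ agrees with the graph of $b$ in an open neighborhood $N$ of $p$. Put

$$W_\rho=\{|s|<\rho,\ \max\{y,Y\}>-\rho\}.$$

By (C3), the compact sets $S\cap\overline{W_\rho}$ decrease to $\{p\}$ as $\rho\downarrow0$. We fix $\rho$ so small that this set lies in $N$. The open set $O=N\cup(\mathbb R^4\setminus\overline{W_\rho})$ then satisfies

$$S\subset O,\qquad \Gamma\cap O\cap W_\rho\subset\Gamma'.\tag{5}$$

For $\alpha\in\mathbb R$, let

$$H_\alpha=(y-\alpha)_++(y'-T(\alpha,s))_+-(y+y'-\alpha-T(\alpha,s))_+.\tag{6}$$

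By (C1), each of the three terms is a function of a single projection. The numbers $y'-T(\alpha,s)$ and $Y-\alpha$ have the same sign, so

$$H_\alpha=\begin{cases}\min\{|y-\alpha|,|y'-T(\alpha,s)|\}>0&\text{if }\alpha\text{ is strictly between }y\text{ and }Y,\\0&\text{otherwise.}\end{cases}\tag{7}$$

**Lemma 4.** *If $\Gamma$ can be peeled, then $\mu$ is the only solution of (4).*

*Proof.* Suppose that $\nu\ne\mu$ is a solution, and let $\mu-\nu=\sigma^+-\sigma^-$ be the Jordan decomposition. The measures $\sigma^\pm$ have the same projections. In particular, they have the same mass, so both are nonzero. Since $\sigma^+\le\mu$, the support $S$ of $\sigma^+$ is a nonempty compact subset of $\Gamma$. Let $p$ be a corner of $S$.

For $\alpha>-\rho$, the nonnegative function $H_\alpha\mathbf 1_{\{|s|<\rho\}}$ vanishes on $S$ by (5) and (7). By (6), it has the same integral with respect to $\sigma^+$ and $\sigma^-$. Hence it vanishes $\sigma^-$-almost everywhere. At each point of $W_\rho\setminus\Gamma'$ it is positive for some rational $\alpha>-\rho$. Together with (5), this gives $\sigma^\pm(W_\rho\setminus\Gamma')=0$.

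Now restrict $\sigma^\pm$ to the cylinder $\{|s|<\rho,\ y>-\rho\}\subset W_\rho$. The restrictions have the same image under $(y,s)$. Both live on $\Gamma'$, on which $(y,s)$ is a homeomorphism, so they coincide. They are also mutually singular and therefore vanish. This is impossible, because the cylinder is a neighborhood of $p\in\operatorname{supp}\sigma^+$. ∎

### 3.2. Existence Of Corners

We locate corners in two-dimensional sections.

**Lemma 5.** *Let $S\subset\Gamma$ be compact and let $s:\mathbb R^4\to\mathbb R^2$ be affine and onto. Assume that the plane $\Pi=\{s=0\}$ meets $S$ and is nowhere tangent to the graph of $b$. Let $y_1,y_2,y_3$ be linear functionals such that the maps $(y_i,s)$ have the fibers of the projections of three distinct acquisitions in $V$. Suppose that a compact $C^1$ arc in the intersection of $\Pi$ with the graph contains all maximizers of each $y_i$ over $S\cap\Pi$, and that all three $y_i$ have positive derivative along it. Then $S$ has a corner.*

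*Proof.* The last point $p$ of $S$ on the arc is the unique maximizer of each $y_i$. Move the origin to $p$. On $\Pi$, the three functionals are pairwise independent and positive on the tangent vector of the arc. After renumbering, we therefore have $y_3=\lambda y_1+\lambda'y_2$ on $\Pi$ with $\lambda,\lambda'>0$. The coordinates $y=\lambda y_1$ and $y'=\lambda'y_2$ satisfy (C1) and (C3).

The tangent space of the graph at $p$ meets $\Pi$ only in the tangent line of the arc, so it does not contain the fiber of $(y,s)$. The implicit function theorem provides $T$. Its derivative $\partial_yT$ at $p$ is the quotient of the derivatives of $y'$ and $y$ along the arc, which is positive. ∎

**Lemma 6.** *For the rotated protocol and every $b\in\mathcal B_K$, the set $\Gamma$ can be peeled.*

*Proof.* Let $S\subset\Gamma$ be nonempty and compact. Fix a value of $x_3$ that occurs in $S$, project this slice of $S$ to the $(x_1,x_2)$-plane, and take the convex hull. The hull lies in the unit square, so its perimeter is at most $4$. Among its $2M$ oriented supporting lines parallel to the $u_j$, one therefore meets it in a segment of length at most $2/M<1/(2K)$.

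Let $u$ be the direction of this line and let $\Pi$ be the product of the line with the $z$-axis. Along the segment, $u^\top\nabla b$ varies by less than $1/2$. It thus takes at most one of the values $\pm1,\pm\frac12$. For three of the four numbers $t\in\{\pm1,\pm2\}$, one of the functionals $\pm(u^\top x+tz)$ then has positive derivative along the graph over a slightly longer segment. Lemma 5 applies. ∎

The rotated protocol uses each acquisition in only one family of planes. The tilted protocol shares $O(m)$ acquisitions among $m^2$ families, which is the source of the square root.

**Lemma 7.** *For the tilted protocol and every $b\in\mathcal B_K$, the set $\Gamma$ can be peeled.*

*Proof.* Suppose that a nonempty compact set $S\subset\Gamma$ has no corner. We fix a value of $x_3$ that occurs in $S$, work in this slice, and suppress $x_3$. Write $\xi=x_1$, $L=2\sqrt K$, and $\beta=12m\varepsilon$. Then $\beta L\le\frac12$ and $\beta\le\frac14$.

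*Step 1: Faces and cells.* For each of the $m^2$ pairs $n=(a,c)=\varepsilon(12i,j)$ with $1\le i,j\le m$, put

$$h_n=\max_S\,(x_2+a\xi+cz),\qquad \psi_n(\xi,z)=h_n-a\xi-cz,\qquad F_n=S\cap\{x_2=\psi_n\}.$$

Let $\psi=\min_n\psi_n$ and $Z_n=\{\psi_n=\psi\}\subset\mathbb R^2$. The cells $Z_n$ are convex. Their pairwise intersections have area zero, since the $\psi_n$ have distinct gradients. On $S$ we have $x_2\le\psi$, so on $F_n$ we have $x_2=\psi_n=\psi$. We identify points of $F_n$ with their coordinates $(\xi,z)$. With this convention,

$$\operatorname{conv}F_n\subset Z_n.\tag{8}$$

*Step 2: A curve through all faces.* The function $\psi$ is $\beta$-Lipschitz in each variable. By (3) and the contraction principle, the equation $z=b(\xi,\psi(\xi,z))$ has a unique solution $z=\gamma(\xi)$ for each $\xi\in\mathbb R$. All faces $F_n$ lie on this curve. Put $x(\xi)=(\xi,\psi(\xi,\gamma(\xi)))$. Increments along the curve satisfy

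$$|\Delta\gamma|\le L|\Delta\xi|+L|\Delta x_2|,\qquad|\Delta x_2|\le\beta(|\Delta\xi|+|\Delta\gamma|).$$

Hence $|\Delta\gamma|\le(2L+1)|\Delta\xi|$ and $|\Delta x_2|\le\frac32|\Delta\xi|$, so $x(\cdot)$ is $2$-Lipschitz. The local length scale

$$\ell(\xi)=\frac{1+|\partial_1b(x(\xi))|}{K}$$

is then $2$-Lipschitz as well. The chain rule gives $|\gamma'|\le|\partial_1b|+\frac12(1+|\gamma'|)$ almost everywhere, that is, $1+|\gamma'|\le2K\ell$. Let $G$ be the part of the curve over $0\le\xi\le3$, and regard $\ell$ as a function on $G$. With $\mathcal H^1$ denoting arc length in the $(\xi,z)$-plane, we obtain

$$\int_G\frac{d\mathcal H^1}{\ell}\le6K.\tag{9}$$

*Step 3: Each face has two chords that are long compared with $\ell$.* Fix $n=(a,c)$. The twelve vectors $v^k=(t_k,c-at_k,0)$ belong to $V$, because $c-at_k=\varepsilon(j-(12+k)i)$. The projection $\pi_{v^k}$ has the fibers of $(y_k,\ x_2+a\xi+cz,\ x_3)$, where $y_k=\xi+t_kz$.

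Repeating the first part of Step 2 with $\psi_n$ in place of $\psi$, we see that the plane $\{x_2=\psi_n\}$ meets the graph of $b$ in a curve $z=\gamma_n(\xi)$, along which $x$ is $2$-Lipschitz in $\xi$. On this curve, set

$$P=1+c\,\partial_2b\in[\tfrac12,\tfrac32],\qquad Q=\partial_1b-a\,\partial_2b,\qquad J_k=P+t_kQ=1+(v^k)^\top\nabla b.$$

Since $P\ne0$, the plane is nowhere tangent to the graph, and $\gamma_n$ is $C^1$ with $\gamma_n'=Q/P$. The derivative of $y_k$ along the curve is $J_k/P$. Also, $|v^k|\le\frac52$, so $J_k$ is $5K$-Lipschitz in $\xi$.

Suppose that $q$ maximizes $y_k$ and $q'$ maximizes $y_l$ over $F_n$, with $k<l$. Then $y_k(q'-q)\le0\le y_l(q'-q)$, which gives

$$q'-q=\zeta(-\tau,1)\quad\text{with}\quad\zeta\ge0,\ \ \tau\in[t_k,t_l].$$

Two maximizers of the same $y_k$ differ by a multiple of $(-t_k,1)$. Thus all maximizers form a chain along which $z$ increases and $\xi$ decreases. Let $q_0,q_1$ be the lowest and highest maximizers for $k\in\{1,\dots,6\}$, and let $q_2,q_3$ be those for $k\in\{7,\dots,12\}$. For $d=1,2,3$, the chords $E_d=[q_{d-1},q_d]$ satisfy

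$$q_d-q_{d-1}=\zeta_d(-\tau_d,1),\qquad\zeta_d\ge0,\quad\tau_d\in[1,2],\quad\tau_3-\tau_1\ge\tfrac1{12}.\tag{10}$$

Let $\Xi$ be the $\xi$-interval spanned by $E_1$. If at most one of $J_1,\dots,J_6$ had a zero on $\Xi$, three of the others would have the same strict sign on a neighborhood of $\Xi$. Orienting the curve accordingly, we would obtain a corner from Lemma 5. Therefore $J_k(\xi)=J_l(\xi')=0$ for some $k\ne l$ and $\xi,\xi'\in\Xi$.

At $\xi'$ we have $Q=-P/t_l$. It follows that $\frac14\le|Q|\le\frac32$ and $|\partial_1b|\le2$ there, and that

$$5K|\Xi|\ge|J_k(\xi')-J_k(\xi)|=|t_k-t_l|\,|Q(\xi')|\ge\tfrac1{48}.$$

Consequently, $1+|\partial_1b|\le3+2K|\Xi|\le722K|\Xi|$ on the curve over $\Xi$. Moreover, $|\Xi|\le2\zeta_1$. The same reasoning applies to $E_3$ and $J_7,\dots,J_{12}$. At points of $F_n$, the curves $\gamma_n$ and $\gamma$ have the same position $x$. We conclude that

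$$\ell(q_1)\le1500\,\zeta_1,\qquad\ell(q_2)\le1500\,\zeta_3.\tag{11}$$

In particular, $\zeta_1,\zeta_3>0$.

*Step 4: Each cell contains a parallelogram close to the curve.* We select a number $r\in(0,2]$, a point $q\in\{q_1,q_2\}$, and two segments of height $r$ inside the chords. Assume $\zeta_1\le\zeta_3$; the other case follows by reversing the order of the chords. By (10), at least one of the following cases occurs.

* If $\zeta_2\le\zeta_1$, take $r=\zeta_1$ and $q=q_1$. The segments are $E_1$ and the part of $E_3$ adjacent to $q_2$.
* If $\zeta_2>\zeta_1$ and $|\tau_2-\tau_1|\ge\frac1{24}$, take $r=\zeta_1$ and $q=q_1$. The segments are $E_1$ and the part of $E_2$ adjacent to $q_1$.
* If $\zeta_2>\zeta_1$ and $|\tau_2-\tau_3|\ge\frac1{24}$, take $r=\min\{\zeta_2,\zeta_3\}$. The segments are the parts of $E_2$ and $E_3$ adjacent to $q_2$. Take $q=q_1$ if $r=\zeta_2$, and $q=q_2$ otherwise.

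In every case, $\ell(q)\le1500r$ by (11). The parameters $\tau$ of the two segments differ by at least $\frac1{24}$. Both segments are within height $2r$, hence within distance $5r$, of $q$.

The midpoints of all pairs of points, one from each segment, form a parallelogram $R_n$. Its area is at least $r^2/96$, it lies within distance $5r$ of $q$, and $R_n\subset Z_n$ by (8).

*Step 5: Counting.* For $w\in\mathbb R^2$, define the weight

$$D(w)=\int_G\frac{d\mathcal H^1(g)}{(|w-g|+\ell(g))^3}.$$

The integral of $(|w|+\ell)^{-3}$ over $\mathbb R^2$ is $\pi/\ell$. Thus Fubini's theorem and (9) give $\int_{\mathbb R^2}D\le6\pi K$.

For a given $n$, consider the arc of the curve $\gamma$ that starts at $q$, runs toward increasing $\xi$, and has length $r$. It belongs to $G$ because $r\le2$. For $g$ on this arc and $w\in R_n$, we have $|w-g|\le6r$ and $\ell(g)\le1502r$. Hence

$$\int_{Z_n}D\ge\frac{r^2}{96}\cdot\frac r{(1510r)^3}=\frac1{96\cdot1510^3}.$$

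Summing over the cells yields $m^2\le6\pi\cdot96\cdot1510^3K<7\cdot10^{12}K$. This contradicts the choice of $m$. ∎

*Proof of Theorem 2.* Lemmas 6 and 7 show that $\Gamma$ can be peeled, and Lemma 4 gives uniqueness. ∎

The tilted protocol has $12(48m+1)$ elements, all with $1<v_1\le2$, $|v_2|\le\frac12$, and $v_3=0$. This proves the first part of Theorem 1.

## 4. Lower Bounds

In this section, we construct fields under which a given protocol loses information. We use the classical switching construction of tomography; see [13]. It involves $2^{|V|}$ translates of a surface patch, and the task is to place them all on one graph with small second derivatives.

Let $x^0$ be the center of $\Omega$. Given nonzero numbers $\lambda_v$, set $a_v=\lambda_v(-v,1)$ and

$$(x_B,z_B)=(x^0,0)+\sum_{v\in B}a_v,\qquad B\subset V.$$

**Lemma 8.** *Let $b$ be continuous. Suppose that all $x_B$ lie in the interior of $\Omega$ and that*

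$$b(x_B+w)=z_B+b(x^0+w)\tag{12}$$

*for all $B\subset V$ and all sufficiently small $w$. Then two different continuous images produce the same data under $b$.*

*Proof.* Let $\omega$ be a nonzero smooth function supported in a sufficiently small ball about $0$, and put $f(x)=\sum_B(-1)^{|B|}\omega(x-x_B)$. By (12), the lift of $f$ is the convolution of the lift of $\omega(\cdot-x^0)$ with all the measures $\delta_0-\delta_{a_v}$, $v\in V$. Its Fourier transform is a product of nonzero entire functions, so $f\ne0$. Each of its projections vanishes, because $\pi_va_v=0$. The positive and negative parts of $f$ are the required images. ∎

*Proof of Theorem 1, part 2.* Let $e$ be a unit vector that is orthogonal to no $v\in V$, and put

$$A=\sum_{v\in V}\frac{|v|}{|e^\top v|},\qquad\eta=\frac1{8A},\qquad\lambda_v=-\frac{\eta}{e^\top v+\eta/2}.$$

Since $|v|\ge1$, we have $|e^\top v|\ge1/A=8\eta$, and therefore

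$$\sum_v|\lambda_v|\le\sum_v|\lambda_v||v|\le2\eta A=\tfrac14.$$

Thus $|x_B-x^0|\le\frac14$ and $|z_B|\le\frac14$. The functional $e^\top x-\eta z/2$ takes the value $\eta$ on every $a_v$, so

$$e^\top(x_B-x^0)/\eta=|B|+z_B/2.\tag{13}$$

All $2^{|V|}$ points hence lie on only $|V|+1$ parallel hyperplanes.

Fix a smooth $1$-periodic function $g$ with $|g|\le1$ and $g(t)=2t$ for $|t|\le\frac14$. Define

$$b(x)=g\big(e^\top(x-x^0)/\eta\big).$$

By (13), condition (12) holds for $|w|\le\eta/8$. The Hessian of $b$ has norm at most $64A^2\|g''\|_\infty$. Lemma 8 therefore gives the assertion whenever $A\le c_0\sqrt K$, where $c_0>0$ is absolute.

It remains to choose $e$. Write $k=|V|$. If all vectors are within $60^\circ$ of an axis, take $e$ along that axis, so that $A\le2k$.

In general, draw $e$ uniformly from the sphere. Each $|e^\top v|/|v|$ is then uniform on $[0,1]$. With probability at least $\frac12$, all of these numbers are at least $1/(2k)$. The integral of $A$ over this event is at most $k\log(2k)$, so some $e$ satisfies $A\le2k\log(2k)$. If $k\le c\sqrt K/\log(2K)$ and $c$ is small enough, then $k\le K$ and $A\le2c\sqrt K\le c_0\sqrt K$. ∎

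One may ask whether a bound on $|\nabla b|$ could replace the bound on second derivatives. It cannot, even if it exceeds the threshold in (2) for $|v|=1$ by an arbitrarily small margin.

**Proposition 9.** *For every protocol $V$ and every $\delta\in(0,1)$, there is a smooth field with $|b|\le1$ and $|\nabla b|\le1+\delta$ under which two different continuous images produce the same data.*

*Proof.* Enumerate $V=\{v^1,\dots,v^k\}$, and put $\theta=\delta/10$ and $\lambda_{v^j}=\theta^j/|v^j|$. Then $|x_B-x^0|$ and $|z_B|$ are at most $\frac19$. If $j$ is the first index at which $B$ and $B'$ differ, then

$$|x_B-x_{B'}|\ge\theta^j(1-2\theta),\qquad|z_B-z_{B'}|\le\theta^j(1+2\theta).$$

The function that equals $z_B$ on the ball of radius $\theta^{k+1}$ about each $x_B$ thus has Lipschitz constant at most $(1+2\theta)/(1-4\theta)\le1+\delta$. Extend it to $\mathbb R^3$ with the same constant, truncate it to $[-1,1]$, and mollify it at radius $\theta^{k+1}/2$. The result satisfies (12), and Lemma 8 applies. ∎

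## 5. Stability And Discretization

In this section, we show that the protocols of Theorem 2 tolerate perturbed data when the field is smooth. We measure errors in the norm

$$\|\sigma\|_*=\sup\Big\{\int f\,d\sigma:\ |f|\le1,\ \operatorname{Lip}f\le1\Big\},$$

and denote the residual of a measure $\nu$ by $\Delta(\nu)=\sum_{v\in V}\|(\pi_v)_\#\nu-\mathcal I_v\|_*$.

**Theorem 10.** *Let $V$ be as in Theorem 2 and let $b\in\mathcal B_K\cap C^\infty$. There is a constant $C=C(b,V)$ such that, for every image of mass at most one and every finite measure $\nu\ge0$ on $X$,*

$$\int(z-b(x))^2\,d\nu\le C\Delta(\nu),\qquad\|\nu-\mu\|_*\le C\big(\Delta(\nu)^{1/2}+\Delta(\nu)\big).$$

The proof rests on two lemmas about *ridge sums*, that is, functions of the form $\sum_{v\in V}\varphi_v\circ\pi_v$. The first provides dual certificates, whose role is similar to that of the additive representations in [6].

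**Lemma 11.** *Let $b\in C^\infty$ with $|b|\le1$, and suppose that $\Gamma$ can be peeled. For every $f\in C^\infty(\mathbb R^4)$ there is a ridge sum $\varphi$ with smooth $\varphi_v$ such that $\varphi\ge f$ on $X$ and $\varphi=f$ on $\Gamma$.*

*Proof.* Call $f$ *good* if such a $\varphi$ exists. Sums of good functions are good. Let $U$ be the union of all open sets $U'\subset\mathbb R^4$ for which every function in $C_c^\infty(U')$ is good. A partition of unity shows that every function in $C_c^\infty(U)$ is good. Put $S=\Gamma\setminus U$.

We first observe that $f$ is good as soon as a smooth ridge sum $\varphi$ satisfies

$$\varphi\ge f\text{ on }X,\qquad\varphi=f\text{ on }\Gamma\cap O\text{ for some open }O\supset S.\tag{14}$$

Indeed, choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on $\Gamma\setminus O$. The function $-\chi(\varphi-f)$ is good; let $\tilde\varphi$ be its ridge sum. Then $\varphi+\tilde\varphi-f\ge(1-\chi)(\varphi-f)\ge0$ on $X$, with equality throughout on $\Gamma$.

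If $S$ is empty, a large constant satisfies (14) with $O=\emptyset$, and the lemma follows. Otherwise, let $p$ be a corner of $S$ and use the construction of Subsection 3.1. We show that every $f\in C_c^\infty(W_{\rho/2})$ is good. This gives $p\in U$, a contradiction.

Write $f=F(y,Y,s)$ and define the ridge sum

$$\varphi_0=\int_{-\infty}^y\partial_1F(\alpha,\alpha,s)\,d\alpha+\int_{-\infty}^Y\partial_2F(\alpha,\alpha,s)\,d\alpha.$$

It vanishes outside $W_{\rho/2}$. On $\Gamma'$, its value and its $y$-derivative agree with those of $F$. Hence $|f-\varphi_0|\le C_1(y-Y)^2$.

Let $R$ bound $|y|$ and $|Y|$ on $X$. Choose a smooth function $\vartheta(\alpha,s)\ge0$ that is compactly supported in $\{\alpha>-\rho,\ |s|<\rho\}$ and equals one for $-3\rho/4\le\alpha\le R$ and $|s|\le\rho/2$. Put

$$\kappa=\int\vartheta(\alpha,s)H_\alpha\,d\alpha.$$

This is a smooth ridge sum. To see the smoothness, substitute $\alpha$, $T(\alpha,s)$, and $\alpha+T(\alpha,s)$, respectively, as the variable of integration in the three terms of (6). By (7), $\kappa$ is nonnegative and vanishes on $\Gamma'$ and outside $W_\rho$.

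At a point of $X\cap W_{\rho/2}$, we have $\vartheta=1$ on the uppermost part, of length $d=\min\{|y-Y|/2,\rho/4\}$, of the interval between $y$ and $Y$. Since $\partial_yT$ is bounded below, (7) gives $\kappa\ge c_1d^2\ge c_2(y-Y)^2$ there, with constants $c_1,c_2>0$.

Thus $\varphi=\varphi_0+(C_1/c_2)\kappa$ majorizes $f$ on $X$. It equals $f$ on $\Gamma'$ and outside $W_\rho$. By (5), it satisfies (14). ∎

**Lemma 12.** *Under the same assumptions, every Lipschitz function $f$ on $\Gamma$ is the restriction of a ridge sum with $\sum_v\|\varphi_v\|_{BL}\le C\|f\|_{BL}$, where $\|f\|_{BL}=\sup|f|+\operatorname{Lip}f$ and $C=C(b,V)$.*

*Proof.* Extend $f$ to $\mathbb R^4$. Call a Lipschitz function good if it agrees on $\Gamma$ with a ridge sum having bounded Lipschitz profiles. Define $U$ and $S$ as before, now with compactly supported Lipschitz functions. The same cutoff argument shows that agreement on $\Gamma$ near $S$ suffices.

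If $S$ were nonempty, it would have a corner $p$. For a Lipschitz function $F(y,Y,s)$ compactly supported in $W_\rho$, the ridge function $F(y,y,s)$ agrees with $F$ on $\Gamma'$ and outside $W_\rho$. By (5), $F$ is good, so $p\in U$, a contradiction.

Hence $S$ is empty, and the bounded linear map $(\varphi_v)_v\mapsto\sum_v\varphi_v\circ\pi_v|_\Gamma$ is onto. The open mapping theorem gives the estimate. ∎

*Proof of Theorem 10.* Lemmas 6 and 7 show that $\Gamma$ can be peeled. Let $\varphi$ be the ridge sum from Lemma 11 for $(z-b(x))^2$. It vanishes on $\Gamma$, and we may take its profiles to be compactly supported. Then

$$\int(z-b)^2d\nu\le\int\varphi\,d(\nu-\mu)\le C\Delta(\nu).$$

Next, let $|f|\le1$ and $\operatorname{Lip}f\le1$, and let $\varphi$ be the ridge sum from Lemma 12. On $X$ we have $|f-\varphi|\le C|z-b(x)|$. Therefore

$$\int f\,d(\nu-\mu)=\int(f-\varphi)\,d\nu+\int\varphi\,d(\nu-\mu)\le C\int|z-b|\,d\nu+C\Delta(\nu).$$

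The Cauchy–Schwarz inequality and the bound $\nu(X)\le1+\Delta(\nu)$ complete the proof. ∎

The exponent $\frac12$ in Theorem 10 cannot be improved. For $b=0$, a nonzero smooth image supported in the interior of $\Omega$, and $\nu=\mathcal I\,dx\otimes\frac12(\delta_r+\delta_{-r})$, the residual is $O(r^2)$ while $\|\nu-\mu\|_*\ge r\int\mathcal I$.

Finally, we discretize. Let $X_h\subset X$ be a finite set within distance $h$ of every point of $X$. Let the measured data be finitely supported measures $d_v$ with $\sum_v\|d_v-\mathcal I_v\|_*\le\delta$, where $\delta$ accounts for noise and voxelization. Consider

$$\min_{\nu\ge0\text{ on }X_h}\ \sum_{v\in V}\|(\pi_v)_\#\nu-d_v\|_*.\tag{15}$$

By duality for the norm $\|\cdot\|_*$, this is a finite linear program. For a minimizer $\nu_h$, let $\mathcal I_h$ be its $x$-marginal and let $b_h(x)$ be the mean of $z$ given $x$.

**Corollary 13.** *Under the assumptions of Theorem 10, if $\delta+h\le1$, then every minimizer of (15) satisfies*

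$$\|\mathcal I_h-\mathcal I\|_*+\|b_h-b\|_{L^2(\mathcal I_h)}\le C(b,V)\sqrt{\delta+h}.$$

*Proof.* Moving the mass of $\mu$ to nearest points of $X_h$ gives a competitor with objective value at most $\delta+Ch$. Hence $\Delta(\nu_h)\le2\delta+Ch$. Apply Theorem 10 and Jensen's inequality. ∎

## 6. Summary And Conclusion

In this paper, we quantify the cost of removing the invertibility constraint from susceptibility artifact correction. In the additive model with nonnegative images and fields in $\mathcal B_K$, a fixed protocol of $O(\sqrt K)$ acquisitions makes the lifted linear problem exact. At least $c\sqrt K/\log(2K)$ acquisitions are necessary. The logarithm disappears for protocols within $60^\circ$ of one axis, and we do not know whether it can be removed in general.

These are worst-case results on identifiability, and we report no numerical experiments. The constant in the tilted protocol is very large and its tilts are very small. For moderate $K$, the rotated protocol with about $16K$ acquisitions is the smaller of the two. We have not bounded the stability constant in terms of $K$. The model also excludes motion between scans and signal cancellation caused by phase differences.

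Lemmas 4, 11, and 12 require only that $\Gamma$ can be peeled. They therefore apply to any smaller protocol for which this property can be verified on a class of anatomically realistic fields.
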